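# Ruling Out Attacks on Machine Unlearning Is Quadratically Cheaper Than Finding Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning is commonly evaluated by running membership inference attacks (MIAs) on the forgotten data. Tu, Hu and Ma turned this practice into a cryptographic game whose metric, Unlearning Quality, is defined by the best adversary. A list of failed attacks cannot establish that this metric is high, because a better attack may have been missed. We determine how many training runs it takes to rule out the missed attacks. For every attack architecture of bounded VC dimension, tuned separately for each challenge, we give an upper confidence bound on the best advantage that is valid for all learning and unlearning algorithms. On a large enough dataset, the bound falls to $\varepsilon$ for exact unlearning after $\widetilde O(1/\varepsilon)$ runs. In contrast, finding an attack with advantage of order $\varepsilon$, when one exists, can take $\Omega(1/\varepsilon^2)$ runs. We allow arbitrary dependence between the examples of a run and control it through a Fourier bound for CNF formulas. For single-example attacks on $K$-valued scores over $n$ examples, the optimal number of runs is
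$$\Theta\Big(\frac{\sqrt K}{\varepsilon}+\frac{\sqrt K}{\varepsilon^2\sqrt n}+\frac{K^{2/3}}{\varepsilon^{4/3}n^{1/3}}\Big).$$
For attacks that combine $q$ examples, it is $\Theta(K^{q/2}/\varepsilon)$ on large datasets.

## 1 Introduction

*Machine unlearning* removes the influence of selected examples from a trained model without retraining it (Cao and Yang, 2015). Most methods used on neural networks come with no proof, so confidence in them rests on evaluation.

Tu, Hu and Ma (2025) gave MIA-based evaluation a precise target. In their *unlearning sample inference game*, an adversary receives an unlearned model and must decide whether some examples were forgotten or never seen. *Unlearning Quality* is one minus the advantage of the best adversary, and retraining has quality exactly one. Their SWAP test estimates the advantage of a given attack from two splits of the data. They approximate the supremum over adversaries by assuming that existing attacks nearly attain it.

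Without that assumption, the reported number is only an upper estimate of the quality. The gap matters in practice: Hayes et al. (2024) found that tuning an attack for each example exposes leakage that population attacks miss. One could close the gap by learning the best attack for every example, which takes on the order of $1/\varepsilon^2$ training runs at accuracy $\varepsilon$. Pooling evidence across examples looks cheaper, but all examples in a run share one model and may be arbitrarily dependent.

We show that pooling is nevertheless possible with no assumption on the algorithm. Our evaluators measure correlations *between* independent runs and convert them into a bound on all attacks in a family at once. They do not need to find a good attack or to train a retrained reference model.

Our contributions are as follows:

- **A square-root law.** For every attack family of bounded dimension, black-box or white-box, $\widetilde O(1/\varepsilon)$ runs suffice on large datasets (Theorem 3.3). Finding a good attack can require $\Omega(1/\varepsilon^2)$ runs however large the dataset is (Theorem 4.3).
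- **Optimal run counts for score-based attacks.** We give matching bounds in $n$, $K$ and $\varepsilon$ for weak adversaries (Theorem 3.4). For per-example likelihood-ratio attacks, our bounds match up to logarithms (Theorem 3.6). The full saving appears once $n$ is of order $1/\varepsilon^2$, for fixed $K$.
- **The cost of strong adversaries.** Ruling out attacks that combine $q$ examples takes $\Theta(K^{q/2}/\varepsilon)$ runs (Theorem 3.5). Hence no evaluator with polynomially many runs covers all efficient adversaries (Corollary 4.2).

## 2 Related work

### 2.1 Machine unlearning

Exact unlearning produces a model whose distribution depends only on the retained data. Certified removal (Guo et al., 2020) relaxes this in the manner of differential privacy. Both are established by analyzing the algorithm. Here the algorithm is a black box that the evaluator can run.

### 2.2 Machine unlearning evaluation

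- **Attack-based.** Evaluations use shadow models (Shokri et al., 2017), per-example likelihood ratios (Carlini et al., 2022; Hayes et al., 2024), or distinguishing games (Tu et al., 2025; Brimhall et al., 2025). They report the success of particular attacks. Sun et al. (2026) and Zhang et al. (2026) avoid shadow models by comparing distributions within one model.
- **Audit-based.** Pillutla et al. (2023), Steinke et al. (2023) and, for unlearning, Sarmasarkar et al. (2026) use many dependent examples per run. They obtain *lower* confidence bounds on leakage, which can refute a claim. We give *upper* confidence bounds, which can establish one.
- **Testing-based.** The last two terms of Theorem 3.4 are the sample complexity of closeness testing on $nK$ symbols (Chan et al., 2014; Diakonikolas and Kane, 2016), divided by $n$. That theory requires independent samples. Our result says that arbitrary dependence inside a run costs exactly an additive $\Theta(\sqrt K/\varepsilon)$ runs.

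To our knowledge, the best previously available upper confidence bounds without independence assumptions follow from generic concentration arguments, such as uniform convergence at rate $1/\varepsilon^2$. Appendix A credits the techniques we use.

## 3 Proposed evaluation framework

### 3.1 Preliminaries

We use the game of Tu et al. with the uniform sensitivity distribution, as in their experiments. A dataset $\mathcal D$ of size $n$ is split into a retain set $\mathcal R$, a forget set $\mathcal F$ and a test set $\mathcal T$, with $|\mathcal F|=|\mathcal T|=k$. For the unlearning portion $\alpha=k/(n-k)$, write
$$p=\frac kn=\frac{\alpha}{1+\alpha},\qquad \lambda=\frac{k^2}{n}.$$

A *challenger* $\mathrm{Ul}$ trains on $\mathcal R\cup\mathcal F$, unlearns $\mathcal F$, and returns a random model $m$ from a countable set. It is *exact* if the law of $m$ depends only on $\mathcal R$, as it does for retraining. A *run* is a tuple $z=(\mathcal R,\mathcal F,\mathcal T,m)$. Its split is uniformly random unless stated otherwise.

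The adversary receives $m$ and a tuple $\mathbf x$ of $q$ independent uniform draws, all from $\mathcal F$ or all from $\mathcal T$. It answers $\mathcal A_{\mathbf x}(m)\in\{0,1\}$. Adversaries with $q=1$ are called *weak*. Put
$$s_{\mathbf x}(z)=\mathbf 1\{\mathbf x\in\mathcal F^q\}-\mathbf 1\{\mathbf x\in\mathcal T^q\},\qquad 
\Delta_{\mathcal A}(z)=p^{-q}\operatorname*{avg}_{\mathbf x\in\mathcal D^q}s_{\mathbf x}(z)\mathcal A_{\mathbf x}(m).\tag{1}$$
Then $|\Delta_{\mathcal A}|\le1$, and the advantage is $\mathrm{Adv}(\mathcal A,\mathrm{Ul})=|\mathbb E\Delta_{\mathcal A}(z)|$.

Throughout, $0<\varepsilon\le1/8$ and $t_+=\max(t,0)$. The letters $C$ and $c$ denote positive absolute constants.

### 3.2 Sound and grounded evaluation

**Definition 3.1 (Attack Family).** A family $\mathbb A$ with $q$ queries and dimension $d\ge1$ assigns to each $\mathbf x\in\mathcal D^q$ a nonempty class of binary tests on models, of VC dimension at most $d$. An adversary in $\mathbb A$ picks a test from this class separately for every $\mathbf x$. We write $\mathrm{Adv}(\mathbb A,\mathrm{Ul})=\sup_{\mathcal A\in\mathbb A}\mathrm{Adv}(\mathcal A,\mathrm{Ul})$.

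The choices may depend on the challenger, so the adversary in effect has unlimited shadow models. Any fixed ReLU architecture applied to logits, gradients or weights defines such a family. We pay special attention to two families that read a prescribed *score* $m(x)$, such as the loss or the correctness of $m$ at $x$:

- $\mathbb A_{K,q}$ contains all functions of $m(x_1),\dots,m(x_q)$, where scores take $K\ge2$ values.
- $\mathbb A_{\mathrm{int}}$ contains the weak adversaries that test whether a real score $m(x)$ lies in a union of at most two intervals depending on $x$. It includes all per-example thresholds and Gaussian likelihood-ratio tests on that score.

**Definition 3.2 (Sound and Grounded Evaluator).** An evaluator chooses splits, possibly adaptively, runs the challenger on each with fresh randomness, and outputs a number $\widehat A$. It is

- *sound* for $\mathbb A$ if $\Pr(\mathrm{Adv}(\mathbb A,\mathrm{Ul})\le\widehat A)\ge3/4$ for every challenger;
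- *$\varepsilon$-grounded* if $\Pr(\widehat A\le\varepsilon)\ge3/4$ for every exact challenger.

We write $N^*(\mathbb A,\varepsilon)$ for the fewest runs that achieve both.

Soundness makes $1-\widehat A$ a lower confidence bound on Unlearning Quality against $\mathbb A$. Grounding is the finite-sample form of the zero grounding property of Tu et al. The median of $O(\log(1/\beta))$ repetitions raises both probabilities to $1-\beta$. Appendix B.1 discusses these design choices.

### 3.3 A certificate for every attack family

Fix $N\ge3$ and an even integer $r$ with $2\le r\le N$.

**Pilot Phase.** Draw $N$ runs. For each $\mathbf x$, keep one test for every pattern of answers that its class produces on the pilot models. By Sauer's lemma, we can list these tests, with repetitions, as $\mathcal A_{\mathbf x,1},\dots,\mathcal A_{\mathbf x,Z}$, where $Z=(N+1)^d$.

**Correlation Phase.** Draw fresh runs $z_1,\dots,z_N$ and compute
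$$\widehat\theta=\max_{I\subseteq[N],\,|I|=r}\ \operatorname*{avg}_{\mathbf x,\,l}\ \prod_{i\in I}s_{\mathbf x}(z_i)\mathcal A_{\mathbf x,l}(m_i).$$
For a sufficiently large absolute constant $C$, output
$$\widehat A=Cp^{-q}\Big[Z^{1/r}\Big(\widehat\theta_+^{1/r}+\frac{r^2}{N}\Big)+\frac{d\log N}{N}\Big].\tag{2}$$

**Theorem 3.3 (Square-Root Law).** *The evaluator (2) is sound for $\mathbb A$ for every $n$. If the challenger is exact and $n\ge16q^2N^{3r}$, then with probability at least $0.9$,*
$$\widehat A\le 2Cp^{-q}\,\frac{r^2(N+1)^{d/r}+d\log N}{N}.\tag{3}$$
*Consequently, for fixed $\alpha$, $q$ and $d$:*

1. *$N^*(\mathbb A,\varepsilon)=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ for all $n$ above a threshold $\exp(O(\log^2(1/\varepsilon)))$.*
2. *For each fixed $\eta\in(0,1]$, $N^*(\mathbb A,\varepsilon)=O(\varepsilon^{-1-\eta})$ for all $n$ above a polynomial in $1/\varepsilon$.*

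The proof is in Appendix B.2. Informally, the product over $r$ independent runs has mean equal to the $r$th power of a test's bias, so biases of opposite signs cannot cancel. The danger is that this mean comes from rare combinations of runs that the evaluator never sees. However, the event that $\widehat\theta$ is small is a conjunction of conditions on $r$ runs each. A theorem on CNF formulas limits how strongly such an event can correlate with the runs, and this gives the remainder $r^2/N$.

**Guarantee Under Certified Removal.** The bound (3) also holds for every $(\epsilon_0,\delta)$-certified removal algorithm, with probability at least $0.9-N\delta$, provided $n\ge16q^2(1+\epsilon_0)N^{3r}$. We prove this together with Theorem 3.3.

### 3.4 Overlap test

For score-based attacks, correlations between pairs of runs suffice, and the dataset can be much smaller. Choose feature maps $\psi_x$ from scores to a Euclidean space such that $\kappa_x(y,y')=\langle\psi_x(y),\psi_x(y')\rangle\in[0,1]$. The default choice gives $\kappa_x(y,y')=\mathbf 1\{y=y'\}$.

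Write $X_0=\mathcal F$ and $X_1=\mathcal T$. The *overlap* of two runs is
$$h(z,z')=o_{00}^q-o_{01}^q-o_{10}^q+o_{11}^q,\qquad 
o_{bb'}=\frac1\lambda\sum_{x\in X_b\cap X'_{b'}}\kappa_x(m(x),m'(x)).$$
Swapping $\mathcal F$ and $\mathcal T$ in either run, with its model held fixed, negates $h$. This is the symmetry behind the SWAP test.

Draw two independent batches of $N\ge4$ runs, and let $G_{ij}=h(z_i,z'_j)$. Set
$$S=\sum_{i,j}G_{ij},\qquad V=\sum_{i,j}G_{ij}^2+\sum_i\Big(\sum_jG_{ij}\Big)^2+\sum_j\Big(\sum_iG_{ij}\Big)^2,$$
and output
$$\widehat A=\frac{\Gamma}{N}\Big(\sqrt{S_+}+82\,(V+B^2+N^2\xi)^{1/4}\Big)+\frac4N.\tag{4}$$
For the default features, $\Gamma=K^{q/2}/2$. We may take $(B,\xi)=(2/p,0)$ if $q=1$, and $(B,\xi)=(4,128q^2/\lambda)$ whenever $\lambda\ge2q^2$. With suitable features, this test gives the following upper bounds.

**Theorem 3.4 (Weak Adversaries).** *For $k\ge100$, with constants depending only on $\alpha$,*
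$$N^*(\mathbb A_{K,1},\varepsilon)=\Theta\Big(\frac{\sqrt K}{\varepsilon}+\frac{\sqrt K}{\varepsilon^2\sqrt n}+\frac{K^{2/3}}{\varepsilon^{4/3}n^{1/3}}\Big).$$

**Theorem 3.5 (Strong Adversaries).** *If $\lambda\ge q^2K^q/\varepsilon^2$, then*
$$\frac{K^{q/2}}{16\varepsilon}\le N^*(\mathbb A_{K,q},\varepsilon)\le\frac{CK^{q/2}}{\varepsilon}.$$

**Theorem 3.6 (Likelihood-Ratio Attacks).** *For $k\ge100$, with constants depending only on $\alpha$,*
$$\frac1\varepsilon+\frac1{\varepsilon^2\sqrt n}\ \lesssim\ N^*(\mathbb A_{\mathrm{int}},\varepsilon)\ \lesssim\ \frac{\log(1/\varepsilon)}\varepsilon+\frac{\log^2(1/\varepsilon)}{\varepsilon^2\sqrt n}.$$

The upper bounds are proved in Appendices B.3 and B.4. The lower bounds follow from Theorem 4.1.

**Remark 3.7 (Imperfect Unlearning).** The test is also informative when leakage exists. Take $K=2$ and $q=1$, and let $t_x$ be the best advantage at example $x$, so that $\mathrm{Adv}=\operatorname{avg}_xt_x$. As $N\to\infty$, the output (4) converges in probability to $(\operatorname{avg}_xt_x^2)^{1/2}$. This lies between $\mathrm{Adv}$ and $\sqrt{\mathrm{Adv}}$.

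## 4 Limits of evaluation

In this section a model is a table of scores. Such a table can be carried by the low-order digits of an otherwise accurate model.

### 4.1 Optimality of the run counts

**Hidden-Key Challenger.** Let $L=\lfloor K^q/(64\varepsilon^2)\rfloor$. Draw once and for all independent uniform entries $g_j(x,b)\in[K]$, for $j\in[L]$, $x\in\mathcal D$ and $b\in\{0,1\}$. In each run, the challenger picks a uniform key $j$. It sets $m(x)=g_j(x,0)$ on $\mathcal F$ and $m(x)=g_j(x,1)$ elsewhere. An adversary that knows $g$ can exploit this, but an evaluator sees only uniform noise until a key repeats.

**Theorem 4.1 (Lower Bounds).** *Let $k\ge100q^2$.*

*(a) With probability at least $2/3$ over $g$, the hidden-key challenger has $\mathrm{Adv}(\mathbb A_{K,q},\mathrm{Ul})>\varepsilon$. Moreover, $N^*(\mathbb A_{K,q},\varepsilon)\ge K^{q/2}/(16\varepsilon)$.*

*(b) $N^*(\mathbb A_{K,1},\varepsilon)\ge c\sqrt K/(\varepsilon^2\sqrt n)$.*

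*(c) $N^*(\mathbb A_{K,1},\varepsilon)\ge cK^{2/3}/(\varepsilon^{4/3}n^{1/3})$.*

These bounds allow any choice of splits. In particular, a SWAP test with a bounded number of independently trained models cannot be sound at small $\varepsilon$ while remaining grounded, whichever attacks it uses.

**Corollary 4.2 (No Evaluator for All Efficient Adversaries).** *If $k\ge C\log^2(2N)$, no $N$-run evaluator is both $1/8$-grounded and sound against all adversaries of circuit size $\mathrm{poly}(n,N)$.*

### 4.2 Comparison to attack-based evaluation

**Theorem 4.3 (Cost of Finding an Attack).** *Suppose a procedure runs the hidden-key challenger $N$ times and outputs $\mathcal A\in\mathbb A_{K,q}$. Then, averaging over $g$ and the runs,*
$$\mathbb E\,\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le C\varepsilon\Big(\varepsilon\sqrt{N/K^q}+\frac q{\sqrt n}\Big).$$

On large datasets, recovering a constant fraction of the advantage $\varepsilon$ therefore takes $\Omega(K^q/\varepsilon^2)$ runs. This is the square of the count in Theorem 3.5. At the budget of that theorem, the overlap test already separates this challenger from exact unlearning, while every learned attack has expected advantage $O(\varepsilon^{3/2})$. The proofs are in Appendix C.

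## 5 Conclusion

Unlearning Quality against an attack family of bounded dimension can be bounded from below with no assumption on the algorithm. On large datasets, this takes about the square root of the number of runs needed to find a good attack. Some restriction on the adversary is unavoidable.

The results have limits. The constants are not optimized, and we report no experiments. Theorem 3.3 needs a dataset exponentially large in $d$, and we do not know whether its logarithms, or those of Theorem 3.6, are necessary. We treat uniform splits and uniform sensitivity. Finally, the certificate concerns the algorithm that the evaluator runs, so it does not show that a provider deployed that algorithm (see Thudi et al., 2022).

## A Additional related work

**Testing Without Learning.** That testing can be cheaper than learning is a central theme of property testing, and Kong and Valiant (2018) develop it for the accuracy of linear predictors. Those savings are in the domain size or dimension. Ours is also in $\varepsilon$. Gilbert and McMillan (2018) study black-box testing of differential privacy. Xiao and Devadas (2023) bound leakage by simulation, after adding noise to the mechanism.

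**Confidence Bounds.** The statistic $S$ is a kernel two-sample statistic (Gretton et al., 2012). Blanchard and Fermanian (2021) and Wolfer and Alquier (2022) give variance-adaptive bounds for such quantities. For one fixed attack with dependent canaries, Pillutla et al. (2023) use higher moments to obtain remainders $N^{-3/4}$, $N^{-7/8}$, and so on. Lemmas B.1 and B.2 give one-sided bounds with remainder $1/N$ for a whole family of attacks.

**Borrowed Tools.** Lemma B.1 uses Mansour's consequence of Håstad's switching lemma. Its proof is related to the coin problem for small circuits (Cohen et al., 2014). The reweighting in Theorem 3.4 and the construction in Theorem 4.1(c) adapt ideas of Diakonikolas and Kane (2016). Theorem 4.1(b) adapts Paninski (2008).

## B Omitted details from Section 3

### B.1 Design choices

**Grounding on Exact Challengers.** One might require a small output whenever the advantage is zero. That would cost $\Omega(1/\varepsilon^2)$ runs for every $n$. To see this, let $m(x)=\mathbf 1\{x\in\mathcal F\}\oplus b$, with one coin $b$ per run. The weak advantage is $0$ if the coin is fair and $2\varepsilon$ if its mean is $1/2+\varepsilon$, and each run reveals only one toss. Both challengers expose the forget set up to a flip, so an evaluator should be free to reject them.

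**Size of the Dataset.** The exponential dependence of $n$ on $d$ in Theorem 3.3 cannot be removed. Remark C.2 gives a weak family of dimension at most $\log_2(2n)$ that requires $\Omega(1/\varepsilon^2)$ runs.

### B.2 Proof of Theorem 3.3

We use two published results.

- **Fourier growth** (Mansour, 1995; O'Donnell, 2014, Section 4.4). There is an absolute constant $C_0$ such that every $g:\{\pm1\}^N\to\{0,1\}$ computed by a CNF of width $r$ satisfies $\sum_{|J|=j}|\widehat g(J)|\le(C_0r)^j$ for all $j\ge1$. Here $\widehat g(J)=\mathbb E_b[g(b)\prod_{i\in J}b_i]$.
- **Consistent learning** (Blumer et al., 1989). Fix a test in a class of VC dimension $d$, and draw $N\ge3$ independent samples. Among the tests in the class that agree with it on these samples, the largest probability of disagreement has expectation at most $Cd\log N/N$.

**Lemma B.1.** *Let $z_1,\dots,z_N$ be independent with law $P$, and let $r\in[2,N]$ be even. Let $f$ range over a finite list of functions with values in $[-1,1]$ and means $\mu_f$. Put $\widehat\theta=\max_{|I|=r}\operatorname{avg}_f\prod_{i\in I}f(z_i)$. With probability at least $0.9$,*
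$$\big(\operatorname{avg}_f\mu_f^r\big)^{1/r}\le(2\widehat\theta_+)^{1/r}+\frac{42C_0r^2}{N}.$$

*Proof.* Fix $\theta$ such that the event $E=\{\widehat\theta\le\theta\}$ has probability $\beta\ge0.1$. Fix $f$, and write $\mu=\mu_f$ and $\widetilde f=(f-\mu)/2$.

Since $|\widetilde f|\le1$ and $\mathbb E\widetilde f=0$, both $P^\pm=(1\pm\widetilde f)P$ are probability measures. Independently draw $z_i^+\sim P^+$, $z_i^-\sim P^-$ and uniform signs $b_i$, and set $z_i=z_i^{b_i}$. The $z_i$ are then independent with law $P$. Given them, the signs are independent with means $\widetilde f(z_i)$.

Given all the $z_i^\pm$, the indicator of $E$ is a function $g(b)$. It is a conjunction of conditions on $r$ signs each, so it is a CNF of width $r$. Moreover,
$$\mathbb E\Big[\mathbf 1_E\prod_{i\in J}\widetilde f(z_i)\Big]=\mathbb E\Big[\mathbf 1_E\prod_{i\in J}b_i\Big]=\mathbb E\,\widehat g(J).$$
The Fourier growth bound gives
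$$\sum_{|J|=j}\Big|\mathbb E\Big[\mathbf 1_E\prod_{i\in J}(f(z_i)-\mu)\Big]\Big|\le(2C_0r)^j.\tag{5}$$

Let $U_f=\operatorname{avg}_{|I|=r}\prod_{i\in I}f(z_i)$, and expand each factor as $\mu+(f(z_i)-\mu)$. A fixed $j$-set lies in at most an $(r/N)^j$ fraction of the $r$-sets. With $\rho=2C_0r^2/N$, inequality (5) yields
$$\big|\mathbb E[\mathbf 1_EU_f]-\beta\mu^r\big|\le\sum_{j=1}^r|\mu|^{r-j}\rho^j\le\frac{\max(|\mu|,21\rho)^r}{20}\le\frac\beta2\big(\mu^r+(21\rho)^r\big).$$
On $E$ we have $\operatorname{avg}_fU_f\le\theta$. Averaging over $f$ and dividing by $\beta$ gives
$$\theta\ge\theta^*:=\tfrac12\big(\operatorname{avg}_f\mu_f^r-(21\rho)^r\big).$$
Thus $\Pr(\widehat\theta\le\theta)<0.1$ for every $\theta<\theta^*$, and so $\Pr(\widehat\theta\ge\theta^*)\ge0.9$. Rearranging and taking $r$th roots proves the lemma. ∎

**Soundness.** Fix the challenger and an adversary $\mathcal A\in\mathbb A$ whose advantage is within $1/N$ of the supremum. Let $\mathcal A'_{\mathbf x}$ be the listed test that agrees with $\mathcal A_{\mathbf x}$ on the pilot models. By (1), the consistent learning bound and Markov's inequality, with probability at least $0.9$ over the pilot,
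$$|\mathrm{Adv}(\mathcal A,\mathrm{Ul})-\mathrm{Adv}(\mathcal A',\mathrm{Ul})|\le p^{-q}\operatorname*{avg}_{\mathbf x}\Pr_m(\mathcal A_{\mathbf x}(m)\ne\mathcal A'_{\mathbf x}(m))\le\frac{Cp^{-q}d\log N}{N}.$$

Condition on the pilot. Let $f_{\mathbf x,l}(z)=s_{\mathbf x}(z)\mathcal A_{\mathbf x,l}(m)$, with mean $\mu_{\mathbf x,l}$. By (1) and Jensen's inequality,
$$\mathrm{Adv}(\mathcal A',\mathrm{Ul})\le p^{-q}\operatorname*{avg}_{\mathbf x}\max_l|\mu_{\mathbf x,l}|\le p^{-q}Z^{1/r}\Big(\operatorname*{avg}_{\mathbf x,l}\mu_{\mathbf x,l}^r\Big)^{1/r}.$$
Lemma B.1 now shows that (2) bounds the supremum with probability at least $0.8$.

**Grounding and Certified Removal.** Fix the pilot, an $r$-set $I$, an index $i\in I$, and all runs other than $z_i$. Suppose first that $z_i$ comes from an exact challenger. Given $(\mathcal R_i,m_i)$, the pair $(\mathcal F_i,\mathcal T_i)$ is a uniform bisection of $\mathcal D\setminus\mathcal R_i$.

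The correlation indexed by $I$ has the form $\operatorname{avg}_{\mathbf x}a_{\mathbf x}s_{\mathbf x}(z_i)$, with fixed $|a_{\mathbf x}|\le1$. It has mean zero by swap symmetry. Exchanging one point of $\mathcal F_i$ with one of $\mathcal T_i$ changes it by at most $4q/n$. Reveal the $k\le n/2$ points of $\mathcal F_i$ in turn. By Azuma's inequality, the correlation exceeds $t$ with probability at most $\exp(-t^2n/(16q^2))$.

Now let the challenger satisfy $(\epsilon_0,\delta)$-certified removal. For each split $s$, its model law $P_s$ and the retraining law $P_s^0$ then obey $P_s(W)\le e^{\epsilon_0}P_s^0(W)+\delta$ for all events $W$. The measure $\min(P_s,e^{\epsilon_0}P_s^0)$ has mass at least $1-\delta$. Complete it to a probability measure $P'_s$ by adding a multiple of $P_s^0$. Then $P'_s\le2e^{\epsilon_0}P_s^0$, and $P'_s$ is within total variation $\delta$ of $P_s$.

Replacing $P_s$ by $P'_s$ in all $N$ runs and taking a union bound over $I$ gives
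$$\Pr(\widehat\theta>N^{-r})\le N\delta+2e^{\epsilon_0}N^re^{-(1+\epsilon_0)N^r}\le N\delta+0.1$$
when $n\ge16q^2(1+\epsilon_0)N^{3r}$. Here we used $N^r\ge9$. Exact challengers are the case $\epsilon_0=\delta=0$. Substituting $\widehat\theta\le N^{-r}$ in (2) proves (3).

The first consequence follows with $r=2\lceil d\log(N+1)\rceil$, and the second with $r=2\lceil d/\eta\rceil$. ∎

### B.3 Analysis of the overlap test

**Lemma B.2.** *Let $v(z)$ be a bounded Euclidean vector and $h(z,z')=\langle v(z),v(z')\rangle$. Suppose $\mathbb E[h^2\mathbf 1\{|h|>B\}]\le\xi$ for independent $z,z'$. Define $S$ and $V$ as in Section 3.4. After adjoining an independent uniform variable to $z$, there is a set $H$ of probability $4/N$, determined by the law of $z$, such that with probability at least $0.9$,*
$$N\big\|\mathbb E[v(z)\mathbf 1\{z\notin H\}]\big\|\le\sqrt{S_+}+82(V+B^2+N^2\xi)^{1/4}.$$

*Proof.* By scaling, assume $B=1$. Put $g=\min(h^2,1)$ and $D(z)=N\,\mathbb E_{z'}g(z,z')$. Using the uniform variable to break ties, choose $H$ of probability $4/N$ and $\tau\ge0$ such that $D\ge\tau$ on $H$ and $D\le\tau$ off $H$. Call the runs in $H$ *heavy*.

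Let $\bar v$, $\bar h$ and $\bar g$ equal $v$, $h$ and $g$ when no argument is heavy, and zero otherwise. Write
$$a=N\|\mathbb E\bar v\|,\qquad w=N^2\mathbb E\bar g,\qquad w'=N^2\mathbb E\bar h^2\le w+N^2\xi,\qquad W=\sum_{i,j}G_{ij}^2.$$
For any symmetric function $\phi$, counting the pairs of terms that share a run gives
$$\operatorname{Var}\sum_{i,j}\phi(z_i,z'_j)\le N^2\mathbb E\phi^2+2N^3\mathbb E_z(\mathbb E_{z'}\phi)^2.\tag{6}$$

*Step 1: counting heavy runs.* Except with probability $e^{-4}+2\cdot4^{17}/17!$, the first batch contains a heavy run and each batch contains at most $16$.

*Step 2: bounding $\tau$.* Condition on the first batch and take its first heavy run $z_i$. The sum $\sum_jg(z_i,z'_j)\le W$ has independent terms in $[0,1]$ and mean at least $\tau$. It is below $\tau/2$ with probability at most $e^{-\tau/8}$. Hence $\tau\le2W+32$, except with probability $e^{-4}$.

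*Step 3: bounding $w$.* The sum $\sum_{i,j}\bar g(z_i,z'_j)\le W$ has mean $w$. Since $\mathbb E_{z'}\bar g\le\tau/N$, its variance is at most $w(1+2\tau)$ by (6). By Chebyshev's inequality, except with probability $1/36$,
$$W\ge w-6\sqrt{w(1+2\tau)}\ge w/2-18(1+2\tau).$$
With Step 2, this gives $w\le146W+2340$. Therefore $w'\le7^4(V+1+N^2\xi)$.

*Step 4: bounding $a$.* The sum $\bar S=\sum_{i,j}\bar h(z_i,z'_j)$ has mean $a^2$. The matrix $\mathbb E\bar v\bar v^\top$ has Frobenius norm $\sqrt{w'}/N$, so $\mathbb E\langle\bar v,\mathbb E\bar v\rangle^2\le a^2\sqrt{w'}/N^3$. By (6), $\operatorname{Var}\bar S\le w'+2a^2\sqrt{w'}$. Except with probability $1/36$,
$$a^2\le\bar S+6\sqrt{w'}+6\sqrt2\,a\,w'^{1/4},$$
which implies $a\le\sqrt{\bar S_+}+11w'^{1/4}$.

*Step 5: restoring heavy runs.* We obtain $\bar S$ from $S$ by subtracting the heavy rows and columns and adding back their intersection. Step 1 and Cauchy–Schwarz give
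$$\bar S\le S+\sqrt{16+16+256}\,\sqrt V\le S+17\sqrt V.$$

The failure probabilities sum to less than $0.1$, and $\sqrt{17}+11\cdot7<82$. ∎

To apply the lemma, define
$$\varphi_b(z)=\frac{\sqrt n}{k}\sum_{x\in X_b}e_x\otimes\psi_x(m(x)),\qquad v(z)=\varphi_0(z)^{\otimes q}-\varphi_1(z)^{\otimes q},$$
where the $e_x$ are orthonormal. Then $\langle v(z),v(z')\rangle$ is the overlap of Section 3.4.

**Lemma B.3.** *Both choices of $(B,\xi)$ in Section 3.4 satisfy the hypothesis of Lemma B.2 for every challenger. For an exact challenger, $\mathbb Ev=0$, and $\sigma^2=\mathbb Eh^2$ satisfies*
$$\sigma^2\le\frac{32q^2}{\lambda}\quad\text{if }\lambda\ge2q^2,\qquad\qquad
\sigma^2\le\frac8\lambda\operatorname*{avg}_x\mathbb E\,\kappa_x(y,y')^2\quad\text{if }q=1.$$
*Here $y$ and $y'$ are independent with the law $P_x$ of $m(x)$ given $x\in\mathcal F$.*

*Proof.* Let $Y_{bb'}=|X_b\cap X'_{b'}|/\lambda$. Then $0\le o_{bb'}\le Y_{bb'}\le1/p$ and $\mathbb EY_{bb'}=1$. This justifies $(B,\xi)=(2/p,0)$ for $q=1$.

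Assume $\lambda\ge2q^2$ and put $\zeta=4q^2/\lambda$. Draw $x_1,\dots,x_{2q}$ independently from $X_b$. The set of indices $i$ for which $x_{i+1}$ repeats an earlier point equals a given set $I$ with probability at most $\prod_{i\in I}i/k$. In that case, all the points lie in $X'_{b'}$ with probability at most $p^{2q-|I|}$. Summing over nonempty $I$ gives
$$p^{-2q}\Pr(\text{some point repeats and all lie in }X'_{b'})\le\prod_{i<2q}\Big(1+\frac i\lambda\Big)-1\le\zeta.\tag{7}$$
Adding the term $I=\varnothing$ shows that $\mathbb EY_{bb'}^{2q}\le1+\zeta$. Since $\mathbb EY_{bb'}^q\ge1$, we get $\mathbb E(Y_{bb'}^q-1)^2\le\zeta$. If $|h|>4$, then
$$h^2\le4(|h|-2)^2\le8\sum_{b,b'}(Y_{bb'}^q-1)^2.$$
This justifies $(B,\xi)=(4,32\zeta)$.

Now let the challenger be exact. Swap symmetry gives $\mathbb Ev=0$. It also gives
$$\mathbb E(o_{b0}^q-o_{b1}^q)^2=2\,\mathbb E[o_{b0}^{2q}-o_{b0}^qo_{b1}^q]
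=2p^{-2q}\,\mathbb E\Big[(\mathbf 1_{E_1}-\mathbf 1_{E_2})\prod_{i=1}^{2q}\kappa_{x_i}(m(x_i),m'(x_i))\Big].$$
Here $E_1$ is the event that all $2q$ points lie in $\mathcal F'$. The event $E_2$ is that the first $q$ lie in $\mathcal F'$ and the rest in $\mathcal T'$.

Condition on $z$, $\mathcal R'$, $m'$ and the points. For distinct points outside $\mathcal R'$, the two events have probabilities $(k)_{2q}/(2k)_{2q}$ and $(k)_q^2/(2k)_{2q}$, written with falling factorials. The first is at most the second. So only tuples with a repeat can contribute positively, and (7) bounds the display by $2\zeta$.

For $q=1$ and any $\lambda$, a repeat has probability $1/k$, and the repeated point lies in $\mathcal F'$ with probability $p$. By exactness, $m(x)$ has law $P_x$ given $x\in X_b$, for either $b$. The display is therefore at most $(2/\lambda)\operatorname{avg}_x\mathbb E\kappa_x(y,y')^2$.

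Both claims follow from $h^2\le2\sum_b(o_{b0}^q-o_{b1}^q)^2$. ∎

Call an adversary *$\Gamma$-representable* if there are a constant $a_0$ and vectors $u_{\mathbf x}$ of norm at most $\Gamma$ such that
$$\mathcal A_{\mathbf x}(m)=a_0+\Big\langle u_{\mathbf x},\bigotimes_{i=1}^q\psi_{x_i}(m(x_i))\Big\rangle.$$

**Proposition B.4.** *For every challenger, with probability at least $0.9$, the output (4) bounds the advantage of every $\Gamma$-representable adversary. For an exact challenger,*
$$\mathbb E\widehat A\le C\Gamma\Big(\frac{\sqrt B}N+\frac{(\sigma^2+\xi)^{1/4}}{\sqrt N}\Big)+\frac4N.\tag{8}$$

*Proof.* The vector $u=n^{-q/2}\sum_{\mathbf x}e_{x_1}\otimes\dots\otimes e_{x_q}\otimes u_{\mathbf x}$ has norm at most $\Gamma$. After reordering tensor factors, it satisfies $\Delta_{\mathcal A}=\langle u,v\rangle$. Since $|\Delta_{\mathcal A}|\le1$,
$$|\mathbb E\Delta_{\mathcal A}|\le\Gamma\|\mathbb E[v\mathbf 1\{z\notin H\}]\|+4/N.$$
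Lemma B.2 gives the first claim.

For an exact challenger, $\mathbb Ev=0$ makes the entries of $G$ centered and uncorrelated. Thus $\mathbb ES^2=N^2\sigma^2$ and $\mathbb EV=3N^2\sigma^2$, and Jensen's inequality gives (8). ∎

For any fixed challenger, (6) shows that $S/N^2\to\|\mathbb Ev\|^2$ in probability, while $V=O(N^3)$. When $K=2$ and $q=1$, we have $\|\mathbb Ev\|^2=2\operatorname{avg}_xt_x^2$ and $\Gamma^2=1/2$. This proves Remark 3.7.

### B.4 Proofs of Theorems 3.4–3.6

The lower bounds are in Theorem 4.1. For Theorem 3.6, apply that theorem to scores in $\{0,1\}$. For the upper bounds, Markov's inequality shows that it suffices to prove soundness and to make $\mathbb E\widehat A\le\varepsilon/4$ on exact challengers.

*Proof of Theorem 3.4.* Draw $M=\min(N,K)$ pilot runs, and let $n_{x,y}$ count those with $m(x)=y$. Use the features $\psi_x(y)=e_y/\sqrt{1+n_{x,y}}$. Since $\sum_y(1+n_{x,y})\le2K$, every weak adversary is $\sqrt{2K}$-representable. Proposition B.4, applied given the pilot, proves soundness.

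For an exact challenger, $n_{x,y}$ is binomial with success probability at least $pP_x(y)$. Hence $\mathbb E(1+n_{x,y})^{-2}\le\mathbb E(1+n_{x,y})^{-1}\le1/(MpP_x(y))$. By Lemma B.3, averaging over the pilot gives $\mathbb E\sigma^2\le8/(\lambda pM)$. With $(B,\xi)=(2/p,0)$, inequality (8) becomes
$$\mathbb E\widehat A\lesssim_\alpha\sqrt K\Big(\frac1N+\frac1{\sqrt N\,(n\min(N,K))^{1/4}}\Big).$$
This is at most $\varepsilon/4$ when $N$ is a sufficiently large multiple of the stated sum. ∎

*Proof of Theorem 3.5.* Use $\psi_x(y)=e_y$ and $a_0=1/2$. Every adversary in $\mathbb A_{K,q}$ is then $(K^{q/2}/2)$-representable. With $(B,\xi)=(4,128q^2/\lambda)$, Lemma B.3 and (8) give
$$\mathbb E\widehat A\le CK^{q/2}\Big(\frac1N+\frac{(q^2/\lambda)^{1/4}}{\sqrt N}\Big).$$
Since $q^2/\lambda\le\varepsilon^2/K^q$, a sufficiently large multiple of $K^{q/2}/\varepsilon$ runs suffices. ∎

*Proof of Theorem 3.6.* Draw $N$ pilot runs. For each $x$, their scores divide the line into at most $2N+1$ cells: the observed values and the open gaps they leave. Number the cells in order and group them into dyadic blocks on $\ell=1+\lceil\log_2(2N+1)\rceil$ levels. Let $\psi_x(y)$ be $\ell^{-1/2}$ times the indicator vector of the blocks that contain $y$.

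Fix $\mathcal A\in\mathbb A_{\mathrm{int}}$ with advantage within $1/(pN)$ of the supremum. Let $\mathcal A'$ accept exactly the cells contained in the acceptance set of $\mathcal A$. These cells form at most two consecutive ranges, hence at most $4\ell$ disjoint blocks. So $\mathcal A'$ is $2\ell$-representable.

At each $x$, the two adversaries differ only in open gaps that contain one of at most four fixed endpoints. If a fresh score shares a gap with an endpoint $t$, it is strictly the closest of the $N+1$ scores on its side of $t$. By exchangeability, this has probability at most $2/(N+1)$. By (1), the expected difference between the two advantages is at most $8/(pN)$. With probability at least $0.9$, the difference is at most $80/(pN)$.

Therefore (4), with $\Gamma=2\ell$ and an added $81/(pN)$, is sound. For exact challengers, $\sigma^2\le8/\lambda$, and (8) gives
$$\mathbb E\widehat A\lesssim_\alpha\log N\,\big(N^{-1}+n^{-1/4}N^{-1/2}\big).$$
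Solving for $N$ gives the claim. ∎

## C Omitted details from Section 4

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

**Lemma C.1.** *Consider two randomly chosen challengers. Suppose the first is always exact, and the second has $\mathrm{Adv}(\mathbb A,\mathrm{Ul})>\varepsilon$ with probability at least $2/3$. Then the two transcripts of a sound, $\varepsilon$-grounded evaluator are at total variation distance at least $1/4$.*

*Proof.* The event $\{\widehat A\le\varepsilon\}$ has probability at least $3/4$ in the first case. In the second, its probability is at most $\frac13+\frac23\cdot\frac14=\frac12$. ∎

**Part (a).** Put $Q=K^q$, so that $L\ge Q$ and $L\ge Q/(128\varepsilon^2)$. The challenge tuple has the same law $\nu$ whether it comes from $\mathcal F$ or from $\mathcal T$. Given $\mathbf x$ and the side $b$, its scores follow the empirical distribution $P_{\mathbf x}^b$ of the $L$ vectors $g_j(\mathbf x,b)$. Hence
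$$\mathrm{Adv}(\mathbb A_{K,q},\mathrm{Ul})=\mathbb E_{\mathbf x\sim\nu}\,t_{\mathbf x},\qquad t_{\mathbf x}=\mathrm{TV}(P_{\mathbf x}^0,P_{\mathbf x}^1).$$

If $\mathbf x$ has distinct entries, then $\mathbb E_gt_{\mathbf x}=\frac Q{2L}\mathbb E|U|$, where $U$ is the difference of two independent $\mathrm{Bin}(L,1/Q)$ variables. Its variance $s^2$ is at least $L/Q\ge1$, and $\mathbb EU^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|U|\ge s/2$. The entries are distinct with probability at least $1-q^2/(2k)\ge0.995$. So the mean advantage is at least $0.248\sqrt{Q/L}$.

For every tuple,
$$\mathbb E_gt_{\mathbf x}^2\le\frac Q4\,\mathbb E_g\|P_{\mathbf x}^0-P_{\mathbf x}^1\|_2^2\le\frac Q{2L}.\tag{9}$$
Disjoint tuples give independent values of $t_{\mathbf x}$. Two independent tuples from $\nu$ share a point with probability at most $q^2/n\le1/200$. The advantage therefore has variance at most $Q/(400L)$. By Chebyshev's inequality, it exceeds $\frac18\sqrt{Q/L}\ge\varepsilon$ with probability at least $2/3$.

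Compare with the exact challenger that outputs independent uniform scores. Draw the $N$ keys in advance. If they are distinct, each run reads fresh entries of $g$, whatever split is chosen, so the two transcripts have the same law. Their distance is thus at most $N^2/(2L)$. Lemma C.1 gives $N\ge\sqrt{L/2}\ge\sqrt Q/(16\varepsilon)$.

**Part (b).** Discarding one symbol if necessary, assume $K$ is even, and pair up the symbols. Draw independent uniform signs $\vartheta_{x,i}$. For $x\in\mathcal F$, the challenger gives the two symbols of pair $i$ probabilities $(1\pm4\varepsilon\vartheta_{x,i})/K$. Other scores are uniform, and all scores are independent given $\vartheta$. The advantage is $2\varepsilon$.

Any $N$-run transcript can be generated from $N$ samples of the biased distribution at each $x$. Comparing these samples with uniform ones, and writing $\vartheta'$ for an independent copy of the signs,
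$$1+\chi^2=\Big[\mathbb E\Big(1+\frac{32\varepsilon^2}K\sum_{i=1}^{K/2}\vartheta_i\vartheta_i'\Big)^N\Big]^n\le\exp\Big(\frac{256\,nN^2\varepsilon^4}{K}\Big).$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, Lemma C.1 gives the claim.

**Part (c).** Denote the three terms of Theorem 3.4 by $T_1$, $T_2$ and $T_3$. Then $T_3^3=T_1^4/n=KT_2^2$. Let a sound, $\varepsilon$-grounded evaluator use $N$ runs. At the cost of a constant factor, we may assume that $N$ exceeds any given absolute constant.

Put $K'=\lfloor K/2\rfloor$. If $n\ge T_1$, part (a) gives the claim. If $N>K'/3$, part (b) gives $N^3\ge cKT_2^2$, which is the claim. So assume $n\le T_1\le16N$ and $a:=N/K'\le1/3$.

For each $x$, construct measures $\pi_x^0$ and $\pi_x^1$ on $K'$ pairs of symbols. Each pair is independently *large* with probability $a$ and *small* otherwise. Let $\gamma=4\varepsilon/K'$.

- On a large pair, both measures have masses $(1/N,1/N)$.
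- In the first construction, both have masses $(\gamma,\gamma)$ on a small pair.
- In the second construction, on a small pair, a fair coin gives one measure the masses $(2\gamma,0)$ and the other $(0,2\gamma)$.

The challenger draws scores independently, from the normalization of $\pi_x^0$ if $x\in\mathcal F$ and from that of $\pi_x^1$ otherwise. The first construction is exact.

Except with probability $2ne^{-N/12}$, every $x$ has between $N/2$ and $3N/2$ large pairs. Each measure then gives the large pairs total mass in $[1,3]$ and the small pairs mass at least $4\varepsilon$. On this event, the second construction has advantage at least $4\varepsilon/(3+4\varepsilon)>\varepsilon$.

Suppose we observe independent counts $\mathrm{Poi}(2N\pi_x^b(y))$ for all $x$, $b$ and $y$. On the preceding event, each $(x,b)$ receives at least $N$ samples, except with total probability $2ne^{-N/4}$. Put in random order, these samples simulate any $N$ runs. Since $n\le16N$ and $N$ is large, Lemma C.1 forces the two laws of the counts to be at distance at least $1/5$.

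The counts form $nK'$ independent blocks $\mathbf c\in\mathbb N^4$, one for each example and pair. Put $t=2N\gamma=8\varepsilon a\le1/3$. With weight $a$, a block has law $\mathrm{Poi}(2)^{\otimes4}$ in both constructions. With the remaining weight, its Poisson means are $(t,t,t,t)$ in the first construction. In the second, they are $(2t,0,0,2t)$ or $(0,2t,2t,0)$ with equal probability.

Write $|\mathbf c|=\sum_ic_i$ and $\mathbf c!=\prod_ic_i!$. The two block laws agree when $|\mathbf c|\le1$. Elsewhere they differ by at most $(2t)^{|\mathbf c|}/\mathbf c!$, and each is at least $ae^{-8}2^{|\mathbf c|}/\mathbf c!$. Their $\chi^2$ divergence is thus at most
$$\frac{e^8}{a}\sum_{j\ge2}\frac{(8t^2)^j}{j!}\le C\varepsilon^4a^3.$$
The Kullback–Leibler divergence over all blocks is at most $Cn\varepsilon^4N^3/K^2$. Pinsker's inequality now gives $N\ge cT_3$. ∎

*Proof of Corollary 4.2.* Take $K=2$, $\varepsilon=1/8$ and the least $q$ with $2^q>4N^2$. Part (a) requires at least $2^{q/2}/2>N$ runs. Here $L=2^q\le8N^2$. The optimal adversary stores $g$ and compares the numbers of keys consistent with its observations under $b=0$ and $b=1$. It therefore has size $\mathrm{poly}(n,N)$. ∎

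**Remark C.2 (Large Dimension).** Let a model contain $n$ bits for each example, and let a weak test output one of that example's bits or its negation. This family has dimension at most $\log_2(2n)$. For each $x$, bias one uniformly chosen secret bit as in part (b) with $K=2$, and leave the others uniform. The advantage is $2\varepsilon$. The calculation of part (b) gives
$$1+\chi^2\le\Big(1+\frac{\cosh(16\varepsilon^2N)-1}{n}\Big)^n\le\exp\big(\cosh(16\varepsilon^2N)-1\big).$$
By Lemma C.1, $\Omega(1/\varepsilon^2)$ runs are necessary.

### C.2 Proof of Theorem 4.3

Draw the keys in advance, and condition on the set $J$ of keys used, so that $|J|\le N$. The output $\mathcal A$ is independent of the tables $g_j$ with $j\notin J$. Write $\mathcal A_{\mathbf x}$ as a function of the scores. With the notation of part (a), its advantage is $|\sum_jD_j|/L$, where
$$D_j=\mathbb E_{\mathbf x\sim\nu}\big[\mathcal A_{\mathbf x}(g_j(\mathbf x,0))-\mathcal A_{\mathbf x}(g_j(\mathbf x,1))\big].$$

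The keys in $J$ contribute no more than they would for the best adversary against those keys alone. Applying (9) with $|J|$ in place of $L$ gives
$$\mathbb E\Big|\sum_{j\in J}D_j\Big|\le\sqrt{QN/2}.$$

Given $\mathcal A$, the remaining $D_j$ are independent and centered. Within each $D_j$, the terms are centered and bounded by one, and terms for disjoint tuples are independent. Hence $\operatorname{Var}D_j\le q^2/n$. Combining the two parts,
$$\mathbb E\,\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le\frac{\sqrt{QN/2}}{L}+\frac{q}{\sqrt{nL}}.$$
Substituting $L\ge Q/(128\varepsilon^2)$ completes the proof. ∎
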